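# The limits of bounded, efficient and doubly robust estimation with many covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider estimating the mean of an outcome that is missing at random, when a linear outcome model has a number $p$ of coefficients comparable to the sample size $n$. We determine the smallest variance available to a doubly robust estimator, in the local asymptotic minimax sense, and the cost of requiring nonnegative weights. Errors have equal variances and propensity scores are bounded away from zero and one. For fixed covariates satisfying two regularity conditions, the bound is the semiparametric bound plus a weighted variance of least squares imputation. A leave-one-out estimator attains it whenever the propensity score is estimated consistently. For estimators that are monotone in the outcomes, and designs whose hat matrix has small off-diagonal entries, the bound is at least exponential in a leverage-weighted average of the odds of nonresponse. For normal covariates, with response governed by a few further covariates, we find the exact bound for monotone estimators and attain it. We also find a sharp threshold for $p/n$, beyond which no sample-bounded, regression-equivariant estimator is doubly robust. The threshold tends to zero as the inverse probability weights become more variable.

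*Some key words:* Calibration; Double robustness; Efficiency bound; Missing data; Nonnegative weights; Phase transition; Proportional asymptotics.

## 1. INTRODUCTION

Consider estimating the mean of an outcome that is missing at random, or an average treatment effect under no unmeasured confounding. A doubly robust estimator is consistent if either an outcome regression model or a propensity score model is correct (Robins et al., 1994). Such estimators can behave badly when the inverse probability weights are highly variable (Kang & Schafer, 2007), which led Robins et al. (2007) to ask that they stay within the range of the observed outcomes. Tan (2010) showed that, for models of fixed dimension, boundedness, efficiency and double robustness can all be had at once. Weights that are nonnegative and balance the covariates are now widely used (Hainmueller, 2012; Zubizarreta, 2015; Zhao & Percival, 2017).

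Less is known when the number of covariates is large. Yadlowsky (2022) and Jiang et al. (2022) showed that familiar estimators have inflated variances when $p/n$ tends to a positive limit. Celentano & Wainwright (2023) and Chen et al. (2024) constructed consistent estimators in that regime when both models are correct. Corrections for many covariates were also studied by Lu et al. (2023), Lin et al. (2024) and Jain et al. (2026). These works evaluate particular estimators. We know of no result that says how much of the inflation is unavoidable, or whether boundedness remains free.

We answer both questions for a linear outcome model with equal error variances and bounded inverse weights. Theorem 1 gives the efficiency bound for any fixed design on which least squares is well conditioned and the imputed values are nearly uncorrelated. The lower bound applies to all estimators, even those that know the propensity score. For such designs the semiparametric bound can be attained if and only if $p=o(n)$.

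Boundedness is not free. Theorem 2 shows, for any design whose hat matrix has small off-diagonal entries, that a monotone estimator pays exponentially in a quantity for which an unrestricted estimator pays linearly. Theorem 3 gives the exact cost for normal covariates, an estimator that attains it, and the value of $p/n$ at which the cost becomes infinite. That value is governed by the effective sample size of Kish (1965). Thus nonnegative calibration conflicts with double robustness most severely when the weights are highly variable, the situation for which boundedness was proposed.

Our lower bounds hold for every propensity score model that contains the truth. Attaining them requires a consistent estimate of the propensity score, so attainment is not shown for propensity score models whose dimension is also proportional to $n$.

The proofs use several known ideas. Lemma 1 is a form of the van Trees inequality (Gill & Levit, 1995). Theorem 1 is in the spirit of the bound of Godambe & Joshi (1965), with the regression coefficients unknown. Theorem 3 uses the comparison theorem of Gordon (1988), and is related to the phase transitions for nonnegative solutions of linear equations found by Donoho & Tanner (2005) and Amelunxen et al. (2014).

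## 2. MISSING DATA PROBLEMS

### 2·1. *Setup*

For $i=1,\ldots,n$, let $X_i$ be the covariates, $R_i$ the response indicator and $Y_i$ the outcome, observed if $R_i=1$. Given the covariates, the $R_i$ are independent with means $\pi_i$, and $Y_i=m_i+\varepsilon_i$, where the $\varepsilon_i$ are standard normal and independent of one another and of $R=(R_1,\ldots,R_n)$. The target is
$$\mu=n^{-1}\sum_{i=1}^n m_i .$$
A common error variance $\sigma^2$ multiplies all our variance bounds by $\sigma^2$. Normality of the errors is used only for lower bounds.

Assume that $\delta\le\pi_i\le1-\delta$ for a fixed $\delta>0$, and write $\omega_i=(1-\pi_i)/\pi_i$. All other quantities may depend on $n$. The covariates are fixed except in the normal design of Section 3·2.

### 2·2. *Models*

Let $g_i=g(X_i)$ be a vector of $p$ regressors including the constant. Let $G$ be the $n\times p$ matrix with rows $g_i^{\rm T}$, assumed to have rank $p$. The outcome model is $m=G\alpha$. Write
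$$P=G(G^{\rm T}G)^{-1}G^{\rm T},\qquad D={\rm diag}(R),\qquad V_{0,n}=n^{-1}\sum_i\pi_i^{-1},\qquad \Lambda_n=n^{-1}\sum_iP_{ii}\,\omega_i .$$
Here $V_{0,n}$ is the semiparametric variance bound for $\mu$, and $n/V_{0,n}$ is the effective sample size. If all leverages are equal, then $\Lambda_n=(p/n)(V_{0,n}-1)$.

The propensity score model enters only through fitted values $\hat\pi_i\in[\delta,1-\delta]$, computed from the covariates and $R$. For a correct, regular model of fixed dimension, $E\|\hat\pi-\pi\|^2=O(1)$, where $\|\cdot\|$ is the Euclidean norm.

### 2·3. *Existing estimators*

Let $\hat m=KDY$ be the least squares fit to the respondents, where
$$K=G(G^{\rm T}DG+n^{-1}G^{\rm T}G)^{-1}G^{\rm T}.$$
The small ridge term only ensures that the fit always exists. Let $\hat m_{(i)}$ be the fitted value at unit $i$ when $R_i$ is set to zero. The leave-one-out augmented estimator is
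$$\hat\mu_{\rm LOO}=n^{-1}\sum_i\Big\{\hat m_{(i)}+\frac{R_i}{\hat\pi_i}\big(Y_i-\hat m_{(i)}\big)\Big\}.$$
Estimators of this type go back to Mickey (1959). Wu & Gagnon-Bartsch (2018) and Abadie et al. (2025) studied them, and their variances, in randomized experiments.

A nonnegative calibration estimator is $n^{-1}w^{\rm T}Y$, where $w$ does not depend on the outcomes and lies in
$$\mathcal W=\{w:\ w_i\ge0,\ \ w_i=0\text{ if }R_i=0,\ \ G^{\rm T}w=G^{\rm T}\mathbf 1\}.$$
Examples are raking (Deville & Särndal, 1992), entropy balancing, and the calibrated likelihood estimator of Tan (2010, Section 4·1) with calibration variables $g(X)$.

### 2·4. *Criteria*

A doubly robust estimator must withstand departures from the outcome model when the propensity score is correct. We therefore consider the neighbourhoods
$$\mathcal M(L)=\{m=G\alpha+h:\ E\|G\alpha\|^2\le nL^2,\ \max_i|h_i|\le Ln^{-1/2}\}$$
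and the risk
$$\rho_n(\hat\mu;L)=\sup_{m\in\mathcal M(L)}nE(\hat\mu-\mu)^2 .$$
As usual, $n\to\infty$ first and then $L\to\infty$. For weights with $G^{\rm T}w=G^{\rm T}\mathbf 1$,
$$\rho_n=n^{-1}E\|w\|^2+L^2\sup_{|h_i|\le1}E\{n^{-1}(w-\mathbf 1)^{\rm T}h\}^2 .$$
The second term vanishes in the limit exactly when the estimator is uniformly consistent for bounded misspecifications. The first is $n$ times its variance when both models are correct.

We use three further properties.

(a) An estimator is *sample-bounded* if it lies within the range of the observed outcomes.

(b) It is *monotone* if raising an observed outcome never lowers it.

(c) It is *equivariant* if adding $G\alpha$ to the outcomes adds $n^{-1}\mathbf 1^{\rm T}G\alpha$ to it, for every $\alpha$.

Any estimator can be made sample-bounded by truncation, so (a) has force only together with (b) or (c). For outcome-free weights that sum to $n$, (a) and (b) both mean that the weights are nonnegative. Nonnegative calibration estimators satisfy all three.

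Let $r_n(L)$ be the infimum of $\rho_n(\hat\mu;L)$ over all estimators, and $r_n^+(L)$ the infimum over monotone estimators. In both, the estimators may be nonlinear and may use the true $\pi$.

## 3. EFFICIENCY BOUND

### 3·1. *General covariates*

*Condition* 1. For some $c_0>0$ and every $k$, the matrix inequality $G^{\rm T}DG\succeq c_0G^{\rm T}G$ holds with probability $1-O(n^{-k})$.

*Condition* 2. The maximum of $|K_{ij}|$ over distinct nonrespondents $i,j$ tends to zero in probability.

Up to the ridge term, $K$ is the covariance matrix of the least squares fit. Condition 2 thus says that the imputations for different units are nearly uncorrelated. It does not require their variances to be small. Define
$$V_n=V_{0,n}+n^{-1}\sum_i\frac{E\{(1-R_i)K_{ii}\}}{\pi_i}.\tag{1}$$

**THEOREM 1.** *Let the covariates be fixed and assume Conditions 1 and 2.*

(a) *There is a constant $C$ such that $\liminf_n\{r_n(L)-V_n\}\ge-C/L^2$ for all $L\ge4$.*

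(b) *If $E\|\hat\pi-\pi\|^2=o(n)$, then $\limsup_n\{\rho_n(\hat\mu_{\rm LOO};L)-V_n\}\le0$ for every $L$.*

(c) *Uniformly over $\|m\|^2\le nL^2$, the mean squared error of $\hat\mu_{\rm LOO}$ is $O\{(1+E\|\hat\pi-\pi\|^2)/n\}$. If $m=G\alpha$, it is $O(1/n)$ whatever $\hat\pi$ may be.*

Parts (a) and (b) identify $V_n$ as the efficiency bound. Part (c) says that the estimator attaining it is doubly robust at the root-$n$ rate when the propensity score model has fixed dimension.

We always have $K\succeq P/(1+n^{-1})$, and $K\preceq P/c_0$ on the event in Condition 1. Hence
$$\Lambda_n-o(1)\ \le\ V_n-V_{0,n}\ \le\ \Lambda_n/c_0+o(1).\tag{2}$$
Since $\delta p/n\le\Lambda_n\le p/(\delta n)$, local efficiency in the classical sense is attainable exactly when $p=o(n)$.

### 3·2. *Normal covariates*

Consider the following *normal design*.

(a) The regressors are $g_i=(f_i^{\rm T},U_i^{\rm T})^{\rm T}$, and $p/n\to\kappa\in(0,1)$.

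(b) The $f_i$ are nonrandom and bounded, have fixed dimension and include the constant. The eigenvalues of $n^{-1}\sum_if_if_i^{\rm T}$ are bounded away from zero.

(c) The $U_i$ are independent $N(\Gamma f_i,\Sigma)$, with unknown $\Gamma$ and unknown nonsingular $\Sigma$.

(d) The $\pi_i$ are nonrandom and their empirical distribution converges. The vector $R$ is independent of the $U_i$, and $\hat\pi$ does not depend on the $U_i$.

Thus response is governed by a few covariates, while the outcome model adjusts for many more. In this design the risk is also averaged over the $U_i$, and each $h_i$ may be any function of $U_i$.

Let $\pi$ also denote a random variable with the limiting distribution of the $\pi_i$. Put $\bar\pi=E(\pi)$ and $V_0=E(1/\pi)$.

**PROPOSITION 1.** *In the normal design with $\kappa<\bar\pi$, Conditions 1 and 2 hold for almost every sequence of covariates, and $V_n$ tends to*
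$$V(\kappa)=1+\frac{\bar\pi}{\bar\pi-\kappa}\,(V_0-1).\tag{3}$$
*If $E\|\hat\pi-\pi\|^2=o(n)$, the averaged risk of $\hat\mu_{\rm LOO}$ is at most $V(\kappa)+o(1)$.*

The classical cost of missingness, $V_0-1$, is therefore multiplied by $n_1/(n_1-p)$ in the limit, where $n_1$ is the number of respondents.

## 4. BOUNDED ESTIMATION

### 4·1. *General covariates*

**THEOREM 2.** *Let the covariates be fixed and suppose that $\max_{i\ne j}|P_{ij}|\to0$. There is a constant $C$, depending only on $\delta$, such that for all $L\ge4$,*
$$\liminf_n\{r_n^+(L)-\exp(\Lambda_n/2)\}\ge-C/L .$$

This should be compared with (2). Suppose that the leverages are equal and that $p/n$ and $c_0$ are held fixed. As the weights become more variable, the unrestricted bound grows linearly in $V_{0,n}$, while the bound for monotone estimators grows at least exponentially.

The reason is that calibration must remove the chance imbalance created by the large weights. A nonnegative weight can make a large correction of mean zero only by being very large with small probability.

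### 4·2. *The exact bound for normal covariates*

Let $\xi$ be standard normal and independent of $\pi$, and write $x_+=\max(x,0)$. For $s>0$, define $b=b(\pi,s)$ by
$$E\{(b+s\xi)_+\mid\pi\}=1/\pi .\tag{4}$$
With $\Phi$ the standard normal distribution function, put
$$\chi(s)=E\{\pi\Phi(b/s)\},\qquad N(s)=E\{\pi(b+s\xi)_+^2\},\qquad k(s)=\frac{s^2\chi(s)^2}{N(s)-1}.$$

The Appendix shows that there is a unique $s_*$ with $E\{b(\pi,s_*)\}=1$. On $(0,s_*]$ the function $k$ increases strictly from zero to its maximum,
$$\kappa_+=k(s_*)=\chi(s_*)<\bar\pi .$$
For $\kappa<\kappa_+$, let $s_\kappa<s_*$ solve $k(s)=\kappa$. Then $\chi(s_\kappa)>\kappa$, and we define
$$V_+(\kappa)=N(s_\kappa),\qquad \tau=\frac{\chi(s_\kappa)}{\chi(s_\kappa)-\kappa},\qquad a(\pi)=1+\tau\{b(\pi,s_\kappa)-1\}.\tag{5}$$

### 4·3. *Calibration from corrected base weights*

The proposed estimator is computed in two steps.

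(a) Evaluate (5) with $p/n$ in place of $\kappa$ and the empirical distribution of the $\hat\pi_i$ in place of that of $\pi$. Let $\hat a_i$ be the resulting value at $\hat\pi_i$, truncated to $[-A,A]$. Here $A$ is any constant greater than the maximum of $|a|$ on $[\delta,1-\delta]$. If $p/n$ is not below the estimated threshold, set $\hat a=0$.

(b) Let $\hat w$ minimize $\|w-\hat a\|^2$ over $\mathcal W$, and put $\hat\mu_+=n^{-1}\hat w^{\rm T}Y$. If $\mathcal W$ is empty, use the mean of the observed outcomes, or zero if there are none.

Step (b) is a standard quadratic program. The new element is that the base weights are $\hat a_i$ rather than $1/\hat\pi_i$. They are chosen so that each weight has approximately the correct mean after calibration.

**THEOREM 3.** *Consider the normal design.*

(a) *If $\kappa<\kappa_+$, then*
$$\lim_{L\to\infty}\liminf_n r_n^+(L)\ \ge\ V_+(\kappa)\ >\ V(\kappa).$$
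*If also $E\|\hat\pi-\pi\|^2=o(n)$, then $\limsup_n\rho_n(\hat\mu_+;L)\le V_+(\kappa)$ for every $L$.*

(b) *If $\kappa<\kappa_+$, then $\hat\mu_+$ is doubly robust in the following sense, uniformly over $E\|G\alpha\|^2\le nL^2$. If $E\|\hat\pi-\pi\|^2=o(n)$, it is consistent whenever $m_i=g_i^{\rm T}\alpha+h_i(U_i)$ with $|h_i|\le L$. If $m=G\alpha$, its mean squared error is $O(1/n)$ for any $\hat\pi$, and this remains so if the true propensity scores are arbitrary functions of the covariates that are at least $\pi_i$.*

(c) *If $\kappa>\kappa_+$, there is $c>0$ such that $\liminf_nr_n^+(L)\ge cL^2$ for every $L$. Moreover, take the bounded, noise-free outcome $Y_i=m_i=1-b(\pi_i,s_*)$. With probability tending to one, every estimator that is sample-bounded and equivariant on the realized sample exceeds $\mu$ by at least $c$.*

(d) *The threshold satisfies*
$$\frac{\bar\pi^2}{4V_0}\ \le\ \kappa_+\ \le\ \frac{2\log V_0}{V_0-1}.$$

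Part (b) gives no rate when the outcome model is wrong by a fixed amount. In part (c), if $\mathcal W$ is empty then no estimator with the two properties exists at all.

### 4·4. *Comparison*

Table 1 collects the results for the normal design.

Table 1. *Limiting risks in the normal design*

| | $0<\kappa<\kappa_+$ | $\kappa_+<\kappa<\bar\pi$ |
|---|---|---|
| Semiparametric bound | $V_0$ | $V_0$ |
| Leave-one-out estimator | $V(\kappa)>V_0$ | $V(\kappa)>V_0$ |
| Best monotone estimator | $V_+(\kappa)>V(\kappa)$ | $\infty$ |

If $\pi\equiv1/2$, then $V_0=2$ and $\kappa_+\approx0.304$. Just below this threshold $V\approx3.6$ and $V_+\approx5.0$, so the monotone bound jumps to infinity from a finite value.

The threshold is more than a condition for the existence of balancing weights. Suppose that $f_i=1$. The probability that $\mathcal W$ is nonempty then depends on $R$ only through the number of respondents, so it tends to one up to the threshold for the constant propensity score $\bar\pi$. With $\bar\pi=1/2$ and $V_0=100$, nonnegative calibration is possible up to $p/n\approx0.30$ and root-$n$ double robustness up to $0.5$. By Theorem 3(d), the two are incompatible beyond $0.094$.

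The estimator of Tan (2010) that calibrates only on the constant and a fitted regression is sample-bounded, but need not be monotone or equivariant. Theorem 1(a) applies to it, whereas the lower bounds of Theorems 2 and 3 need not.

## 5. CAUSAL INFERENCE

Let the treatments $T_i\in\{0,\ldots,J-1\}$ be independent given the covariates, with $J$ fixed. Suppose that $Y_i=m_{j,i}+\varepsilon_i$ when $T_i=j$, and use a separate linear model in each arm. The target is $\theta=\sum_jc_j\mu_j$, where $\mu_j=n^{-1}\sum_im_{j,i}$, and each $m_j$ ranges over $\mathcal M(L)$. Call an estimator of $\theta$ monotone if it is nondecreasing in the outcomes of arms with $c_j>0$ and nonincreasing in those of arms with $c_j<0$.

**COROLLARY 1.** *Suppose that the assumptions of Theorem 1(a)–(b), Theorem 2 or Theorem 3(a) hold in each arm, with $R_i=1\{T_i=j\}$. Then the corresponding lower bound holds for $\theta$ with the sum over $j$ of $c_j^2$ times the bound for arm $j$. In the cases of Theorems 1 and 3, it is attained by combining the estimators for the separate arms. In the normal design, if $\kappa$ exceeds the threshold of an arm with $c_j\ne0$, the limiting risk of monotone estimators is at least a positive multiple of $L^2$.*

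The same $J$ estimators are therefore efficient for all contrasts at once.

## APPENDIX

### *Technical details*

For a weight vector $v$, write $u=v-\mathbf 1$, and similarly $\hat u=\hat w-\mathbf 1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

*Reduction to weights.* Reparametrize so that $E(G^{\rm T}G)=nI$.

**LEMMA 1.** *Let $\lambda=10/L^2$, and let $a$ be a nonrandom vector with $|a_i|\le A$, where $A>0$. For every estimator $\hat\mu$ there is a vector $v$, depending on the covariates and $R$ and vanishing at nonrespondents, such that $\rho_n(\hat\mu;L)\ge E(Z)$, where*
$$Z=n^{-1}\|v\|^2+\lambda^{-1}n^{-2}\{\|G^{\rm T}u\|^2+A^{-2}\langle a,u\rangle^2\}.\tag{A1}$$
*If $\hat\mu$ is monotone, then $v\ge0$.*

*Proof.* Let $m=G\alpha+ta$, with independent squared-cosine priors centred at zero. Take half-width $Lp^{-1/2}$ for each $\alpha_k$ and half-width $L/(An^{1/2})$ for $t$, so that $m\in\mathcal M(L)$. Such a density with half-width $e$ vanishes at its endpoints and has Fisher information less than $10/e^2$.

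Condition on the covariates and $R$. Truncating $\hat\mu$ to the range of $\mu$ under the prior preserves monotonicity and does not increase the error, so assume that $\hat\mu$ is bounded. Then $nE(\hat\mu\mid m)$ is smooth in $m$. Let $v$ be the prior mean of its gradient. This vanishes at nonrespondents, and is nonnegative if $\hat\mu$ is monotone.

By integration by parts, $n(\hat\mu-\mu)$ has covariance $v_i$ with $\varepsilon_i$. Up to sign, it has covariance $(G^{\rm T}u)_k$ with the prior score of $\alpha_k$, and $\langle a,u\rangle$ with that of $t$. The errors and scores are mutually orthogonal. Bessel's inequality and $p\le n$ give the result. □

*Second moments of the leave-one-out estimator.* Let the covariates be fixed. For $\lambda>0$, redefine
$$K=G(G^{\rm T}DG+\lambda G^{\rm T}G)^{-1}G^{\rm T},$$
so that the main text has $\lambda=1/n$. Let $q_i$ be the value of $K_{ii}$ when $R_i$ is set to zero. For a respondent, $Y_i-\hat m_{(i)}=(1+q_i)(Y_i-\hat m_i)$. Hence the leave-one-out estimator with the true $\pi$ is $n^{-1}w^{\rm T}Y$, where
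$$w=D\{\tilde a+K(\mathbf 1-D\tilde a)\},\qquad \tilde a_i=1+\omega_i(1+q_i).\tag{A2}$$
Since $PDK+\lambda K=P$,
$$P(\mathbf 1-w)=\lambda K(\mathbf 1-D\tilde a).\tag{A3}$$
Put $\mathcal J(v)=\|v\|^2+\lambda^{-1}\|Pu\|^2$. Let $\sum'$ denote summation over ordered pairs of distinct nonrespondents.

**LEMMA 2.** *We have $E(w)=\mathbf 1$. For nonrandom $y$ and $e=y-KDy$,*
$$E\langle w-\mathbf 1,y\rangle^2=E\Big\{\sum_i\frac{(1-R_i)e_i^2}{\pi_i}+\sum\nolimits'\frac{K_{ij}^2e_ie_j}{(1+K_{ii})(1+K_{jj})}\Big\}.\tag{A4}$$
*Moreover,*
$$E\mathcal J(w)=nV_{0,n}+E\Big\{\sum_i\frac{(1-R_i)K_{ii}}{\pi_i}+\sum\nolimits'\frac{K_{ij}^3}{(1+K_{ii})(1+K_{jj})}\Big\}.\tag{A5}$$

*Proof.* Let $e_{(i)}$ be the value of $e_i$ when $R_i$ is set to zero. By the definition of the estimator,
$$\langle w-\mathbf 1,y\rangle=\sum_i(R_i/\pi_i-1)e_{(i)}.$$
Each term has mean zero, and the squared terms give the first sum in (A4).

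For any function $F$, we have $E\{(R_i/\pi_i-1)F(R_i)\}=(1-\pi_i)\{F(1)-F(0)\}$. Thus the $(i,j)$ cross term is $(1-\pi_i)(1-\pi_j)$ times the expected product of two changes: that in $e_{(i)}$ when $j$ is added, and that in $e_{(j)}$ when $i$ is added. By the Sherman–Morrison formula the first change is $-K_{ij}e_j/(1+K_{jj})$, evaluated at $R_i=R_j=0$. The second is symmetric. This proves (A4).

Now average (A4) over $y\sim N(0,I+P/\lambda)$. The left side becomes $E\mathcal J(w)-n$. At the nonrespondents, $KDy$ is the conditional mean of $y$ given $Dy$, and $e$ has covariance matrix equal to the corresponding block of $I+K$. This gives (A5). □

*Proof of Theorem 1.* Let $\mathcal E$ be the event that the inequality in Condition 1 holds after any one $R_i$ is set to zero. Since $1-\pi_i\ge\delta$, its complement has probability $O(n^{-k})$ for every $k$. Off $\mathcal E$, the matrix $K$, the $q_i$ and the leave-one-out weights are bounded by powers of $n$, so their contribution to expectations is negligible. On $\mathcal E$, the operator norm of $K$ and all the $q_i$ are at most $1/c_0$.

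For $1/n\le\lambda\le1$, replacing $1/n$ by $\lambda$ changes $K$ on $\mathcal E$ by at most $\lambda/c_0^2$ in operator norm. Also $\sum_{ij}K_{ij}^2\le n/c_0^2$ there. Condition 2 and (A5) therefore give
$$E\sum\nolimits'(|K_{ij}|^3+K_{ij}^4)\le C\lambda n+o(n),\qquad |E\mathcal J(w)-nV_n|\le C\lambda n+o(n).\tag{A6}$$

(a) Take $\lambda=10/L^2$ and $a=E(\tilde a)$. The entries of $a$ are bounded by a constant $A$ that does not depend on $L$. Adding unit $j$ changes $q_i$ by $-K_{ij}^2/(1+K_{jj})$, evaluated at $R_i=R_j=0$. The Efron–Stein inequality gives
$$E\|\tilde a-a\|^2\le\delta^{-2}E\sum\nolimits'K_{ij}^4\le C\lambda n+o(n).$$

By (A2) and (A3), $w$ minimizes $\mathcal J(v)-2\langle\tilde a,v\rangle$ over vectors that vanish at nonrespondents. For the vector $v$ of Lemma 1, it follows that
$$\begin{aligned}\mathcal J(v)&\ge\mathcal J(w)+2\langle\tilde a,v-w\rangle+\|v-w\|^2\\&\ge\mathcal J(w)+2\langle a,v-w\rangle-\|\tilde a-a\|^2 .\end{aligned}$$
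For fixed covariates,
$$nZ=\mathcal J(v)+\frac{\langle a,u\rangle^2}{\lambda nA^2}\ge\mathcal J(v)-2\langle a,u\rangle-\lambda nA^2 .$$
Combine these inequalities and use $E(w)=\mathbf 1$ and (A6). We obtain $E(Z)\ge V_n-C\lambda-o(1)$.

(b), (c) Take $\lambda=1/n$. In this paragraph, let $\hat w$ denote the weights (A2) computed from $\hat\pi$. On $\mathcal E$ we have $\|\hat w\|^2\le Cn$ and $\|\hat w-w\|\le C\|\hat\pi-\pi\|$. By (A3), also $\|P\hat u\|\le Cn^{-1/2}$. In (A4), $\|e\|\le C\|y\|$ on $\mathcal E$, and
$$\sum_{ij}K_{ij}^2|e_ie_j|\le\sum_ie_i^2\sum_jK_{ij}^2\le C\|e\|^2 .$$
Hence $E\langle w-\mathbf 1,y\rangle^2\le C\|y\|^2$. For $m=G\alpha+h$ with $\|G\alpha\|^2\le nL^2$, this yields
$$\begin{aligned}n^2E(\hat\mu_{\rm LOO}-\mu)^2&=E\|\hat w\|^2+E\langle\hat u,m\rangle^2\\&\le E\|\hat w\|^2+CL^2+C\|h\|^2(1+E\|\hat\pi-\pi\|^2).\end{aligned}$$
Part (c) follows on taking $h=m$ or $h=0$. In part (b), $\|h\|^2\le L^2$, and $E\|\hat w\|^2\le E\mathcal J(w)+o(n)\le nV_n+o(n)$. □

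*Proof of Proposition 1.* A linear change of regressors reduces the normal design to $G=(F,U)$, where $F^{\rm T}F=nI$, the rows of $F$ are bounded, and $U$ has independent standard normal entries. Let $U$ have $p'$ columns, so that $p'/n\to\kappa$. We keep this form in the proof of Theorem 3.

Condition on $R$. Let $W$ be the residual cross-product matrix from regressing $U$ on $F$ among the respondents. It is Wishart with $n_1-O(1)$ degrees of freedom. By Hoeffding's inequality and the standard bounds on extreme singular values (Davidson & Szarek, 2001), the following hold outside an event of exponentially small probability:
$$F^{\rm T}DF\succeq cnI,\qquad W\succeq cnI,\qquad U^{\rm T}U\preceq CnI .$$
Then $\|D(F\beta+U\alpha)\|^2\ge cn\|\alpha\|^2$, and the triangle inequality gives a like bound in $\|\beta\|^2$. This is the inequality in Condition 1.

Block inversion gives $K_{ij}=U_i^{\rm T}W^{-1}U_j+O(n^{-1/2})$ on the same event. The nonrespondents' $U_i$ are independent of $W$. For $i\ne j$ the leading term is therefore conditionally normal with mean zero and variance $O(1/n)$. For $i=j$ it is a ratio of chi-squared variables with $p'$ and $n_1-p+1$ degrees of freedom.

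Thus, to any fixed tolerance and outside an event of exponentially small probability, all these off-diagonal entries are near zero and all these diagonal entries are near $\kappa/(\bar\pi-\kappa)$. Markov's inequality and the Borel–Cantelli lemma give the almost sure statements, and (1) gives (3). The exceptional events have exponentially small joint probability, so the bounds in the proof of Theorem 1(b) may also be averaged over $U$. □

*Proof of Theorem 2.* Put $z_j=R_j/\pi_j-1$ and
$$\zeta_i=-\sum_{j\ne i}P_{ij}z_j,\qquad \psi_i=\log E(e^{\zeta_i}),\qquad M=\exp(\Lambda_n/2).$$
Each $\zeta_i$ is a sum of independent centred terms that are uniformly $o(1)$. Hence
$$0\le\psi_i\le\{1/2+o(1)\}\sum_{j\ne i}P_{ij}^2\omega_j .$$
Since $P^2=P$, the $\psi_i$ are bounded and $\sum_i\psi_i\le n\Lambda_n/2+o(n)$.

Apply Lemma 1 with the bounded vector $a_i=P_{ii}\omega_i-\psi_i+2-\log M$, and write $r=E(Z)$. Because $v$ vanishes at nonrespondents, $v_iz_i=v_i\omega_i$. Separating the diagonal of $P$ gives
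$$E(u^{\rm T}Pz)=\sum_iP_{ii}\omega_iE(v_i)-\sum_iE(v_i\zeta_i).\tag{A7}$$

For $x\ge0$ and real $y$, we have $xy\le x\log x-x+e^y$ and $x\log x\le(\log M-1)x+x^2/M$. Taking $x=v_i\ge0$ and $y=\zeta_i-\psi_i$ gives
$$E(v_i\zeta_i)\le(\psi_i+\log M-2)E(v_i)+E(v_i^2)/M+1 .$$
Substitute this in (A7), and use $\sum_ia_i\ge2n-o(n)$ and $E\|v\|^2\le nr$. The result is
$$r/M\ \ge\ 1-o(1)+n^{-1}E\langle a,u\rangle-n^{-1}E(u^{\rm T}Pz).$$

By (A1), $E\langle a,u\rangle^2\le\lambda rA^2n^2$ and $E\|Pu\|^2\le\lambda rn$. Also $E\|Pz\|^2=n\Lambda_n$. Hence $r/M\ge1-C(\lambda r)^{1/2}-o(1)$. Since $1\le M\le e^{1/\delta}$, it follows that $r\ge M-C\lambda^{1/2}-o(1)$. □

*Properties of the functions in Section 4·2.* Let a prime denote differentiation in $s$, and let $B$ be the event $b+s\xi>0$. Gaussian integration by parts and (4) give
$$s\chi=E\{\pi\xi(b+s\xi)_+\},\qquad N=E(b)+s^2\chi .$$
Differentiating (4) gives $b'=-E(\xi\mid B,\pi)<0$. It follows that
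$$(s\chi)'=E\{\pi\Phi(b/s)\,{\rm var}(\xi\mid B,\pi)\}>0,\qquad N'=2s(s\chi)' .$$
Consequently $k'$ has the sign of $N-1-s^2\chi=E(b)-1$.

As $s$ goes from zero to infinity, $E(b)$ decreases from $V_0>1$ to $-\infty$. Also $N\ge V_0$ by Jensen's inequality, so $k(0+)=0$. Finally,
$$k/\chi=s^2\chi/\{s^2\chi+E(b)-1\},$$
which is less than one for $s<s_*$ and equals one at $s_*$. This proves the assertions of Section 4·2.

*Proof of $V_+>V$ and of Theorem 3(d).* Let $R_0$ be Bernoulli with mean $\pi$, independent of $\xi$ given $\pi$, and put $W_0=R_0(b+s\xi)_+$. Then $E(W_0)=1$, $E(W_0^2)=N$ and $E(W_0\xi)=s\chi$.

Apply the Cauchy–Schwarz inequality to $W_0-R_0/\pi$ and $R_0\xi$, which are not proportional. This gives $k(N-1)<\bar\pi(N-V_0)$. At $s=s_\kappa$ it rearranges to $V_+(\kappa)>V(\kappa)$.

For every real $t$, the entropy inequality and Jensen's inequality give
$$tE(W_0\xi)\le E(W_0\log W_0)+t^2/2\le\log N+t^2/2 .$$
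Hence $k\le2\log N/(N-1)\le2\log V_0/(V_0-1)$. At $s=1$ we have $b>0$, so $\chi\ge\bar\pi/2$. Also $N\le V_0+1$, since $(b+\xi)_+$ has conditional variance at most one. Thus $\kappa_+\ge k(1)\ge\bar\pi^2/(4V_0)$. □

*Gaussian comparison.* From now on let $\xi\in\mathbb R^n$ and $\xi'\in\mathbb R^{p'}$ be independent standard normal vectors, independent of $R$. Put
$$\Delta(u)=\|\xi'\|\,\|u\|-\langle\xi,u\rangle .$$
We use the following case of the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015, Theorem 3). For a compact set $\mathcal S\subset\mathbb R^n$ and $x>0$,
$${\rm pr}\Big(\inf_{\mathcal S}\|U^{\rm T}u\|<x\Big)\le2\,{\rm pr}\Big\{\inf_{\mathcal S}\Delta(u)\le x\Big\}.\tag{A8}$$
If $\mathcal S$ is also convex, then
$${\rm pr}\Big(\inf_{\mathcal S}\|U^{\rm T}u\|>0\Big)\le2\,{\rm pr}\Big\{\inf_{\mathcal S}\Delta(u)>0\Big\}.\tag{A9}$$
Inequality (A8) extends to closed sets by exhaustion. We apply both conditionally on $R$.

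*Proof of Theorem 3(a)–(c).*

*Step 1: a basic inequality.* Let $\mathcal C$ be the cone of nonnegative vectors that vanish at nonrespondents. Fix $s$ and put
$$b_i=b(\pi_i,s),\qquad w_i^*=R_i(b_i+s\xi_i)_+,\qquad u^*=w^*-\mathbf 1 .$$
By (4), $E(u^*)=0$. For any nonrandom $h$ with $|h_i|\le1$,
$$\frac{\|u^*\|^2}{n}\to N-1,\qquad \frac{\langle\xi,u^*\rangle}{n}\to s\chi,\qquad \frac{\langle h,u^*\rangle}{n}\to0,\qquad \frac{\|\xi'\|^2}{n}\to\kappa .\tag{A10}$$
By Bernstein's inequality, these limits hold to any fixed tolerance outside an event of exponentially small probability, with a bound that is uniform in $h$.

Use $\|u\|\ge\langle u^*,u\rangle/\|u^*\|$, together with (A10) and $k(N-1)=s^2\chi^2$. Uniformly in $u$,
$$s\{(nk)^{1/2}\|u\|-\langle\xi,u\rangle\}\ge\langle(k/\chi)u^*-s\xi,\,u-u^*\rangle-o_p(n+n^{1/2}\|u\|).$$
Since $w^*$ is the projection of $b+s\xi$ onto $\mathcal C$, every $v\in\mathcal C$ satisfies $s\langle\xi,u-u^*\rangle\le\langle w^*-b,u-u^*\rangle$. Therefore, uniformly over $v\in\mathcal C$,
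$$\begin{aligned}s\Delta(u)\ge{}&s(\kappa^{1/2}-k^{1/2})n^{1/2}\|u\|+\langle b-\mathbf 1-(1-k/\chi)u^*,\,u-u^*\rangle\\&-o_p(n+n^{1/2}\|u\|).\end{aligned}\tag{A11}$$

*Step 2: above the threshold.* Let $\kappa>\kappa_+$, take $s=s_*$, and put $y=\mathbf 1-b$. Then $k=\chi=\kappa_+$. For $v\in\mathcal C$ we have $\|u\|^2\ge n-n_1$, which exceeds $\delta n/2$ with probability tending to one. By (A10) and (A11), there is $c_1>0$ such that, with probability tending to one,
$$s\Delta(u)\ge3c_1n-\langle y,u\rangle\qquad(v\in\mathcal C).$$
Apply (A8) to the part of $\mathcal C$ where $\langle y,u\rangle\le c_1n$. With probability tending to one, every $v\in\mathcal C$ satisfies
$$\langle y,u\rangle>c_1n\quad\text{or}\quad\|U^{\rm T}u\|\ge c_1n/s .\tag{A12}$$
Lemma 1 with $a=y$ now gives $\liminf_nr_n^+(L)\ge cL^2$.

A sample-bounded, equivariant estimator satisfies
$$\hat\mu(y)\ge\sup_\alpha\Big\{\min_{i:R_i=1}(y_i-g_i^{\rm T}\alpha)+n^{-1}\mathbf 1^{\rm T}G\alpha\Big\}=\inf_{v\in\mathcal W}n^{-1}\langle y,v\rangle .$$
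The equality is linear programming duality, and both sides are infinite if $\mathcal W$ is empty. Every $v\in\mathcal W$ has $U^{\rm T}u=0$, so (A12) gives $\hat\mu(y)\ge\mu+c_1$. This proves (c).

*Step 3: the lower bound below the threshold.* From here on let $\kappa<\kappa_+$, $s=s_\kappa$, $a_i=a(\pi_i)$ and $V_+=V_+(\kappa)$. Define
$$H(v)=n^{-1}\{\|v\|^2-2\langle a,u\rangle\}.$$
Then $H(w^*)=V_++o_p(1)$, and
$$nH(v)=nH(w^*)+\|v-w^*\|^2-2\langle a-w^*,v-w^*\rangle .$$
In (A11) the first term vanishes, and the inner product equals $\tau^{-1}\langle a-w^*,v-w^*\rangle$. For fixed $M$, uniformly over $v\in\mathcal C$ with $\|v\|^2\le Mn$, we obtain
$$2s\tau\Delta(u)/n\ge V_+-H(v)+n^{-1}\|v-w^*\|^2-o_p(1).\tag{A13}$$

Fix $\eta>0$ and a nonrandom $h$ with $|h_i|\le1$. If $|\langle h,u\rangle|\ge2\eta^{1/2}n$, then (A10) gives $n^{-1}\|v-w^*\|^2\ge4\eta-o_p(1)$. Apply (A8) and (A13) to the sets on which the two conclusions below fail. With probability tending to one, uniformly in $h$, every $v\in\mathcal C$ with $\|v\|^2\le Mn$ and $\|U^{\rm T}u\|<\eta n/(4s\tau)$ satisfies
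$$H(v)>V_+-\eta,\tag{A14}$$
$$H(v)\le V_++\eta\ \Longrightarrow\ |\langle h,u\rangle|<2\eta^{1/2}n .\tag{A15}$$

Take $v$ from Lemma 1. Completing the square in (A1) gives $Z\ge H(v)-\lambda A^2$. If $Z\le V_+$, then $\|v\|^2\le V_+n$ and $\|U^{\rm T}u\|\le(\lambda V_+)^{1/2}n$, so (A14) applies when $L$ is large. Thus $Z\ge V_+-\eta-\lambda A^2$ on an event that does not depend on the estimator and has probability tending to one. Since $Z\ge0$, the lower bound in (a) follows.

*Step 4: existence of nearly optimal weights.* Given $\eta>0$, choose $s_1\in(s_\kappa,s_*)$ with $N(s_1)<V_++\eta$, and form $w^*$ with $s_1$ in place of $s$. Because $k(s_1)>\kappa$, (A10) shows that $\Delta(u^*)/n$ has a negative limit. Also $H(w^*)\to N(s_1)$.

Let $D_1$ be the diagonal matrix indicating the units with $w_i^*\ge1$. These indicators are independent, with means bounded away from zero. Hence $F^{\rm T}D_1F\succeq cnI$ outside an event of exponentially small probability. Put
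$$v=w^*-D_1F(F^{\rm T}D_1F)^{-1}F^{\rm T}u^* .$$
By (A10), the entries of the correction are uniformly as small as we please, again outside an event of exponentially small probability. Then $v\in\mathcal C$, $F^{\rm T}u=0$, $H(v)\le V_++\eta$ and $\Delta(u)<0$.

The first three of these properties define a compact convex set that does not involve $\xi$. By (A9), with probability $1-O(e^{-cn})$,
$$\mathcal W\text{ contains a vector }v_0\text{ with }H(v_0)\le V_++\eta .\tag{A16}$$
On this event, for any $\hat\pi$,
$$\|\hat w\|\le\|v_0\|+2An^{1/2}\le Cn^{1/2}.$$
Off it, $\|\hat w\|\le n$, so its contribution to the risk is negligible.

This proves the assertion in (b) for $m=G\alpha$. If the true propensity scores are at least $\pi_i$, couple the samples so that the respondents include a Bernoulli$(\pi_i)$ sample independent of $U$. Adding respondents only enlarges $\mathcal W$, so the same bound holds.

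*Step 5: the variance of $\hat\mu_+$.* Suppose that $E\|\hat\pi-\pi\|^2=o(n)$. The empirical versions of $k$ and $\chi$ converge locally uniformly in probability. The empirical $k$ is unimodal, and $k$ increases strictly through $\kappa$ at $s_\kappa$. The estimated root therefore converges, and $\|\hat a-a\|^2=o_p(n)$.

Now $\hat w$ minimizes the version of $H$ with $\hat a$ in place of $a$, so (A16) gives $H(\hat w)\le V_++o_p(1)$. Taking $h=a/A$ in (A15) gives $\langle a,\hat u\rangle=o_p(n)$. Hence $n^{-1}\|\hat w\|^2\le V_++o_p(1)$. By the norm bounds in Step 4, $n^{-1}E\|\hat w\|^2\le V_++o(1)$.

*Step 6: arbitrary departures from the outcome model.* It remains to show that
$$n^{-1}\sum_i\hat u_ih_i(U_i)\to0\tag{A17}$$
in probability, uniformly over functions with $|h_i|\le1$. The left side is at most two in absolute value, so convergence in mean square follows. Since $G^{\rm T}\hat u=0$ on the event (A16), this and Step 5 complete the proofs of (a) and (b).

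Write $U_i=\ell_i\vartheta_i$, where $\ell_i=\|U_i\|$. Let $\bar h_i(\ell)$ be the average of $h_i$ over the sphere of radius $\ell$.

First replace the lengths $\ell_i$ by independent copies, giving a matrix $\tilde U$. It is standard normal and independent of $(R,\ell_1,\ldots,\ell_n)$. The ratios of new to old lengths tend to one uniformly in probability. Thus $\tilde U-U$ has operator norm $o_p(n^{1/2})$, and $\|\tilde U^{\rm T}\hat u\|=o_p(n)$. Apply (A15) to $\tilde U$, conditionally on the $\ell_i$. This gives $\sum_i\hat u_i\bar h_i(\ell_i)=o_p(n)$.

Next apply a uniformly random rotation to all the $U_i$. This changes neither their joint law nor $\hat w$. Over the rotation, $h_i(U_i)-\bar h_i(\ell_i)$ has mean zero and variance at most one. By the Funk–Hecke formula, the covariance of the $i$th and $j$th such terms is at most $\sup_{l\ge1}|\mathcal P_l(t_{ij})|$ in absolute value. Here $t_{ij}=\langle\vartheta_i,\vartheta_j\rangle$, and $\mathcal P_l$ is the Gegenbauer polynomial for dimension $p'$ with $\mathcal P_l(1)=1$.

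Laplace's formula (Müller, 1966) states that $\mathcal P_l(t)=E[\{t+{\rm i}(1-t^2)^{1/2}\zeta\}^l]$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p'-1}$. The quantity in braces has modulus at most one, so
$$\sup_{l\ge1}|\mathcal P_l(t)|\le\{t^2+(p'-1)^{-1}\}^{1/2}.$$
We have $\max_{i\ne j}|t_{ij}|=o_p(1)$, $\|\hat u\|^2=O_p(n)$ and $\sum_i|\hat u_i|\le2n$. The variance of $\sum_i\hat u_i\{h_i(U_i)-\bar h_i(\ell_i)\}$ over the rotation is therefore $o_p(n^2)$. This proves (A17). □

*Proof of Corollary 1.* Use independent priors for the different arms in Lemma 1. The errors and scores of different arms are orthogonal, so Bessel's inequality bounds the risk below by $\sum_jc_j^2E(Z_j)$. Here $Z_j$ is (A1) for arm $j$, with the mean gradient divided by $c_j$, and arms with $c_j=0$ are omitted. The lower bounds on $E(Z)$ used only the support and sign of $v$, so they apply to each $Z_j$.

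For attainment, the noise terms of different arms involve disjoint units and are uncorrelated. All other terms in the estimation error are $o(n^{-1/2})$ in mean square norm. □
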